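# An Elementary Proof of the Sharp Characterization of Pessiland

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima (2026) characterized Pessiland by the average-case complexity of approximating the minimum program length in agnostic learning. For examples with advice complexity $\ell$, they proved the following.

- The factor $\ell^{1-o(1)}$ is hard if and only if NP is hard on average.
- The factor $O(\ell)$ is hard if and only if a one-way function exists.

Their proof uses the Grassmann-based PCP of Minzer and Zheng, an algorithmic information extraction lemma, and universal extrapolation. We give a short proof that uses none of these tools.

The main step is a hashing lemma, proved by union bounds and Markov's inequality. Applying it twice to the basic PCP theorem shows that Collective Minimum Monotone Satisfying Assignment is NP-hard to approximate within $\ell/\mathrm{polylog}(\ell)$. The reduction has perfect completeness, so it also settles the realizable case, which Hirahara and Nanashima left open.

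## 1 Introduction

Cryptography needs hard problems in NP, but it is unknown whether average-case hardness of NP is enough for a one-way function. Impagliazzo [Imp95] gave the name *Pessiland* to a world in which it is not. Hirahara and Nanashima [HN26] showed that the two assumptions describe the hardness of a single learning problem at two nearby approximation factors.

**Main Theorem** (informal; [HN26])**.** *There is a constant $C$ such that the following hold for every large advice complexity $\ell$.*

- *Agnostic learning with factor $\ell^{1-o(1)}$ is hard on average exactly when* NP *is.*
- *Agnostic learning with factor $C\ell$ is hard on average exactly when a one-way function exists.*

This paper proves the theorem from classical results alone: the PCP theorem, secret sharing for formulas, distributional inversion, and pseudorandom functions. Section 1.1 gives the formal statement, Section 1.2 the hardness result behind it, and Section 1.3 a comparison with earlier work.

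### 1.1 Agnostic Learning of Minimum Programs

The two definitions below come from [HN26]. Programs run on a fixed universal machine $U$.

**Definition 1.1** (Advice complexity)**.** A distribution $\mathcal E$ on $\{0,1\}^n$ has *advice complexity $\ell$* if some function $\alpha\colon\{0,1\}^{2^{2n}}\to\{0,1\}^{\le\ell}$, computable or not, has the following properties.

- For every $r$, the computation $U(\alpha(r);r,n)$ halts with output in $\{0,1\}^n\cup\{\bot\}$.
- For uniform $r$, the output is $\bot$ with probability at most $1/4$.
- Conditioned on not being $\bot$, the output is within statistical distance $2^{-2n}$ of $\mathcal E$.

**Definition 1.2** (GapLearn)**.** An instance of $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is a triple $(1^n,1^s,\mathcal E)$, where $\mathcal E$ is a distribution on $\{0,1\}^n\times\{0,1\}$ promised to have advice complexity $\ell$. An algorithm sees $\mathcal E$ only through independent samples. The *accuracy* of a program $h$ is $\Pr_{(x,b)\sim\mathcal E}[h(x)=b]$.

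- **(Yes)** Some linear-time program of length at most $s$ has accuracy at least $1-\varepsilon$.
- **(No)** Every program of length at most $\sigma s$, whatever its running time, has accuracy at most $(1+\gamma)/2$.

Call a problem $\Pi$ *hard on average* if $(\Pi,\mathcal D)\notin\mathsf{HeurBPP}$ for some polynomial-time samplable $\mathcal D$, and *easy on average* otherwise.

**Theorem 1.3.** *For every sufficiently large $\ell$, the problem $\mathrm{Gap}^{0,1/\ell}_{\ell/\log^8\ell}\mathrm{Learn}[\ell]$ is* NP*-hard under randomized many-one reductions.*

**Corollary 1.4.** *Let $\ell$ be sufficiently large, $\varepsilon\in[0,10^{-4}]$, $\gamma\in[1/\ell,10^{-4}]$, and $1\le\sigma\le\ell/\log^8\ell$. Then $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is hard on average if and only if $\mathsf{DistNP}\not\subseteq\mathsf{HeurBPP}$.*

**Theorem 1.5.** *There is a constant $C$ with the following property. Let $\ell$ be sufficiently large, $\varepsilon,\gamma\in[0,10^{-4}]$, and $\sigma=\sigma(n)\ge C\ell$. Then $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is hard on average if and only if an infinitely-often one-way function exists.*

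These three statements imply those with the same numbers in [HN26]. Corollary 1.4 and Theorem 1.5 are the two halves of the Main Theorem, and together they give the characterization.

**Corollary 1.6.** *Let $\ell,\varepsilon,\gamma$ be as in Corollary 1.4. Pessiland exists if and only if $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ is hard on average for $\sigma=\ell/\log^8\ell$ and easy on average for $\sigma=C\ell$.*

### 1.2 Minimum Monotone Satisfying Assignment

As in [HN26], hardness passes through the Collective Minimum Monotone Satisfying Assignment problem (CMMSA) of Hirahara [Hir22]. We need only its unweighted special case. We identify an assignment with its set of true variables.

**Definition 1.7** (GapCMMSA)**.** An instance of $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathsf F[\ell]\text{-CMMSA}$ consists of a multiset $\Phi$ of monotone formulas with at most $\ell$ leaves each, and an integer $w\ge1$.

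- **(Yes)** Some set of at most $w$ variables satisfies at least a $1-\varepsilon$ fraction of $\Phi$.
- **(No)** Every set of at most $\sigma w$ variables satisfies less than a $\gamma$ fraction of $\Phi$.

**Theorem 1.8.** *For every sufficiently large $\ell$, the problem $\mathrm{Gap}^{0,1/\ell^2}_{\ell/\log^7\ell}\mathsf F[\ell]\text{-CMMSA}$ is* NP*-hard under deterministic many-one reductions.*

Hirahara [Hir22] obtained the factor $\ell^{\Omega(1)}$ with $\varepsilon=0$. Hirahara and Nanashima obtained $\ell^{1-o(1)}$ with $\varepsilon,\gamma=o(1)$, and asked whether $\varepsilon=0$ is possible [HN26, Section 7]. Theorems 1.3 and 1.8 show that it is.

The first version of [HN26] announced a factor $\ell/\mathrm{polylog}(\ell)$, which Revision 1 replaced by $\ell^{1-o(1)}$. We claim no priority for stating the stronger factor. All our comparisons are with Revision 1.

### 1.3 Perspective: What Becomes Simpler?

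| Step | [HN26] | This paper |
|---|---|---|
| NP to CMMSA | The PCP of [MZ26], built on Håstad's 3LIN theorem, parallel repetition and global hypercontractivity; then an inspection of its constraints | The basic PCP theorem and Lemma 4.3 |
| CMMSA to learning | Algorithmic information extraction [Hir22] | Parseval's identity |
| Learning to inversion | Universal extrapolation [IL90; HN23], computational depth, KL divergence | Distributional inversion [IL89], counting, AM–GM |

Much of the framework is inherited. Representing lists of labels by monotone variables is due to Dinur and Safra [DS04]. The example distribution in Section 5 is that of [Hir22; HN26], and only its analysis changes. That analysis uses the usual Parseval bound on the list size of the Hadamard code (cf. [GL89]). Section 6 follows the plan of [HN26]: test a next-label predictor, and compress its training set into advice strings and a canonical seed. Prediction by a mixture goes back to Solomonoff [Sol64], and its use in Pessiland to [IL90; HN23].

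The hashing lemma is, to our knowledge, new, but it has several relatives.

- Planting a constraint in one coordinate of a tuple is familiar from direct products [FK00].
- Barto and Kozik [BK22] use tuples to obtain list soundness by combinatorial means.
- Marx [Mar13] creates gaps for monotone circuits by hashing and taking a disjunction over guesses.
- The Vertex Cover reduction in [Ope26] also sums random tables evaluated at labels, there over the reals and with a variance analysis.

The coAM bounds and errorless results of [HN26] are separate from its Main Theorem, and we do not treat them.

## 2 Technical Overview

### 2.1 NP-Hardness by Hashing Labels

Suppose that a constraint system over an alphabet $\Sigma$ stays far from satisfiable when most variables may hold up to $k-1$ labels. We want a system over $\mathbb Z_R$ that tolerates nearly $R$ labels per variable, using formulas with not many more than $R$ leaves.

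A new variable is a tuple $x$ of old variables, with one coordinate $x_g$ for each function $g\colon\Sigma\to\mathbb Z_R$. An old labeling $A$ gives it the label
$$\sum_g g(A(x_g)).$$
If only coordinate $g$ varies, this label is $t+g(A(x_g))$ for a fixed shift $t$. A formula can guess $t$ with one OR gate of fan-in $R$, and then check old constraints in that coordinate.

The list of $x$ cannot depend on which coordinate is tested, so $g$ is a random function relative to it. If the list has density $\theta$, the probability that some shift of $g$ sends $k$ old labels into it is at most $R(|\Sigma|\theta)^k$. Lists of size about $R^{1-1/k}/|\Sigma|$ therefore pull back to lists of size below $k$.

One application takes us from $k=2$ to $k=\log R$. A second takes us from $k=\log R$ to $R/\mathrm{polylog}(R)$.

### 2.2 Reductions to and from Learning

In the reduction to learning, each CMMSA variable has a random key that masks its shares of the label. By Parseval's identity, a hypothesis determines a short list of candidate keys, and it can exploit only keys on that list. With high probability, no short program lists many true keys.

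If one-way functions do not exist, we can sample the next label from its conditional distribution. On most Yes instances, this predicts well after $O(s)$ examples. Given a shared seed, these examples cost $O(\ell s)$ advice bits. Good prediction thus yields a short program, which a No instance does not have.

**Organization.** Section 3 states the results we cite. Section 4 proves Theorem 1.8, Section 5 proves Theorem 1.3 and Corollary 1.4, and Section 6 proves Theorem 1.5.

## 3 Preliminaries

Logarithms are to base 2, and $\ell$ is a constant independent of the input length. The machine $U$ is prefix-free and simulates other machines with polynomial overhead. A fixed algorithm with $d$ bits of hardwired data has a program of length $d+2\log(d+1)+O(1)$. "Linear time" means at most $cn$ steps for a fixed $c\ge1$.

In reductions and in distributions over instances, $\mathcal E$ is represented by a sampling circuit. For $\mathcal D=\{\mathcal D_N\}$, we write $(\Pi,\mathcal D)\in\mathsf{HeurBPP}$ if there is a randomized algorithm with the following guarantee [BT06]. Given $N$ and $\delta$, it runs in time $\mathrm{poly}(N,1/\delta)$, and it is correct with probability at least $3/4$ on every instance outside a set of $\mathcal D_N$-mass at most $\delta$. Any answer is correct outside the promise. Majority voting raises $3/4$ to $0.99$.

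### 3.1 The PCP Theorem

**Theorem 3.1** ([AS98; ALMSS98], in the form of [Fei98])**.** *Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some constant $\delta_0>0$, it is* NP*-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta_0$ fraction of the clauses.*

### 3.2 Cryptography and Secret Sharing

To share a bit $b$ along a monotone formula, give $b$ to the root. An OR gate copies its bit to its children. An AND gate gives its children random bits whose XOR is its own bit. Let $y_j$ be the bit that reaches leaf $j$. A set $S$ of leaves is *authorized* if making exactly those leaves true satisfies the formula.

**Fact 3.2** ([BL88])**.** *If $S$ is authorized, then $b$ is efficiently computable from $(y_j)_{j\in S}$. Otherwise, $(y_j)_{j\in S}$ is independent of $b$.*

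**Theorem 3.3** (Distributional inversion [IL89])**.** *Assume that no infinitely-often one-way function exists. Suppose that a string $Y$ and a bit $b$ can be jointly sampled in polynomial time from $(1^N,1^k)$. Then there is a randomized polynomial-time algorithm $P$, also given $(1^N,1^k)$, such that $(Y,P(Y))$ is within statistical distance $1/k$ of $(Y,b)$ for all $N,k$.*

This form follows from the usual one by encoding $(N,k)$ in the security parameter, sampling near-uniform coins that produce $Y$, and recomputing $b$ from those coins.

**Theorem 3.4** ([HILL99; GGM86])**.** *Assume that an infinitely-often one-way function exists. Then there is a polynomial-time computable family $F_\kappa\colon\{0,1\}^N\to\{0,1\}$, indexed by $\kappa\in\{0,1\}^N$, with the following property. Every randomized polynomial-time oracle algorithm has, for infinitely many $N$, advantage below $1/10$ in distinguishing a random $F_\kappa$ from a random function.*

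## 4 NP-Hardness of Collective Minimum Monotone Satisfying Assignment

### 4.1 List Systems

**Definition 4.1.** A *list system* $\Psi=(V,\Sigma,\Phi)$ consists of finite sets $V$ and $\Sigma$ and a multiset $\Phi$ of monotone formulas in the Boolean variables $[v,a]$, where $v\in V$ and $a\in\Sigma$. Its *leaf size* is the largest number of leaves of a formula in $\Phi$.

A *list assignment* $L$ gives each $v$ a set $L(v)\subseteq\Sigma$, and makes $[v,a]$ true exactly when $a\in L(v)$. Its *value* is the fraction of $\Phi$ that it satisfies.

- $\Psi$ is *satisfiable* if some list assignment consisting of singletons has value $1$.
- $\Psi$ is *$(k,p)$-sound* if every $L$ with $\Pr_{v\sim V}[\,|L(v)|\ge k\,]\le p$ has value at most $1/2$.

A $(k,p)$-sound system is $(k',p)$-sound for all $k'\le k$. Let $\Psi^{\wedge q}$ be the system whose formulas are the conjunctions of all $q$-tuples from $\Phi$. This operation multiplies the leaf size by $q$ and raises every value to the power $q$.

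**Lemma 4.2.** *For some constant $p>0$, it is* NP*-hard to distinguish satisfiable list systems from $(2,p)$-sound ones, for $\Sigma=\{0,1\}$ and leaf size $O(1)$.*

*Proof.* Start from Theorem 3.1. Replace each clause on $v_1,v_2,v_3$ by the OR of the terms $[v_1,a_1]\wedge[v_2,a_2]\wedge[v_3,a_3]$ over its seven satisfying assignments. This preserves satisfiability.

In the No case, let $p=\delta_0/6$, and suppose that at most a $p$ fraction of the lists have size two. Their variables touch at most a $3p$ fraction of the clauses. Take a Boolean assignment that agrees with all singleton lists. It satisfies every untouched clause whose formula is true. The value of the lists is therefore at most $1-\delta_0+3p=1-\delta_0/2$. Now pass to $\Psi^{\wedge q}$ with $q=\lceil2/\delta_0\rceil$. ∎

### 4.2 The Hashing Lemma

**Lemma 4.3.** *Fix $\Sigma$ and $R=2^r$. A list system $\Psi=(V,\Sigma,\Phi)$ of leaf size $d$ can be transformed in polynomial time into a list system $\Psi'$ over $\mathbb Z_R$, of leaf size at most $R(r+2)d$, with the following properties.*

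- *(Completeness) If $\Psi$ is satisfiable, then so is $\Psi'$.*
- *(Soundness) If $\Psi$ is $(k,p)$-sound for a positive integer $k$, then $\Psi'$ is $(K,p/8)$-sound, where*
$$K=\frac{R}{|\Sigma|}\Big(\frac{p}{8R}\Big)^{1/k}.$$

*Proof.* Let $G$ be the set of all functions $g\colon\Sigma\to\mathbb Z_R$, and let $V'=V^G$. For $x\in V'$, write $x^{g\to v}$ for the tuple $x$ with coordinate $g$ replaced by $v$. For $\varphi\in\Phi$ and $t\in\mathbb Z_R$, obtain $\varphi^{x,g,t}$ from $\varphi$ by the substitution
$$[v,a]\ \longmapsto\ [\,x^{g\to v},\ t+g(a)\,].$$
For each $x\in V'$, $g\in G$, and $\varphi_1,\dots,\varphi_{r+2}\in\Phi$, the system $\Psi'$ contains the formula
$$\bigvee_{t\in\mathbb Z_R}\ \bigwedge_{j=1}^{r+2}\varphi_j^{x,g,t}.\tag{1}$$
The leaf size is as claimed. The construction takes polynomial time because $|G|$ and $r$ are constants.

Given a list assignment $L'$ for $\Psi'$, define list assignments for $\Psi$ by
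$$L_{x,g,t}(v)=\{a\in\Sigma:\ t+g(a)\in L'(x^{g\to v})\}.$$
By construction, $L'$ satisfies $\varphi^{x,g,t}$ if and only if $L_{x,g,t}$ satisfies $\varphi$.

*Completeness.* Let $A\colon V\to\Sigma$ satisfy $\Psi$, and give each $x\in V'$ the single label $\sum_{g}g(A(x_g))$. Given $x$ and $g$, take $t=\sum_{g'\ne g}g'(A(x_{g'}))$. The label of $x^{g\to v}$ is $t+g(A(v))$, so $A(v)\in L_{x,g,t}(v)$ for every $v$. By monotonicity, branch $t$ of (1) is true.

*Soundness.* Suppose that at most a $p/8$ fraction of the lists $L'(x)$ have size at least $K$. Call a pair $(x,g)$ *crowded* if, for some $t$, at least $k$ labels $a\in\Sigma$ satisfy $t+g(a)\in L'(x)$.

Fix $x$ with $|L'(x)|<K$. For uniform $g$, the values $g(a)$ are independent and uniform. A union bound over $t$ and over sets of $k$ labels gives
$$\Pr_g[(x,g)\text{ is crowded}]\le R\,|\Sigma|^k(K/R)^k=p/8.$$
Hence at most a $p/4$ fraction of all pairs are crowded.

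For independent uniform $x,g,v$, the pair $(x^{g\to v},g)$ is uniform on $V'\times G$. By Markov's inequality, at least $3/4$ of the pairs $(x,g)$ satisfy
$$\Pr_v[(x^{g\to v},g)\text{ is crowded}]\le p.$$
Fix such a pair. If $|L_{x,g,t}(v)|\ge k$, then $(x^{g\to v},g)$ is crowded. So, for every $t$, the soundness of $\Psi$ shows that $L_{x,g,t}$ has value at most $1/2$. Over the independent choices of $\varphi_1,\dots,\varphi_{r+2}$, formula (1) is therefore true with probability at most $R\cdot2^{-(r+2)}=1/4$.

Including the remaining pairs, the value of $L'$ is at most $1/4+1/4=1/2$. ∎

### 4.3 Proof of Theorem 1.8

Let $\Psi_0$ and $p$ come from Lemma 4.2. Let $R=2^r$ be the largest power of two not exceeding $\ell/\log^{4.5}\ell$. Let $R_1=\Theta(r^2)$ be the least power of two that is at least $32r^2/p$.

Apply Lemma 4.3 to $\Psi_0$ with modulus $R_1$ to obtain $\Psi_1$. Apply it to $\Psi_1$ with modulus $R$ to obtain $\Psi_2=(V_2,\mathbb Z_R,\Phi_2)$. Output the formulas of $\Psi_2^{\wedge3r}$ with the budget $w=|V_2|$. For large $\ell$, the leaf size is at most
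$$O(R_1\log R_1)\cdot R(r+2)\cdot3r=O(Rr^4\log r)\le\ell.$$

If $\Psi_0$ is satisfiable, then some set of $w$ Boolean variables satisfies every output formula.

Suppose instead that $\Psi_0$ is $(2,p)$-sound. Then $\Psi_1$ is $(r,p/8)$-sound, since
$$\frac{R_1}{2}\Big(\frac p{8R_1}\Big)^{1/2}=\Big(\frac{pR_1}{32}\Big)^{1/2}\ge r.$$
Using $k=r$ and $R^{1/r}=2$, we find that $\Psi_2$ is $(K,p/64)$-sound with
$$K=\frac R{R_1}\Big(\frac p{64R}\Big)^{1/r}\ge\frac R{4R_1}=\Omega\Big(\frac{\ell}{\log^{6.5}\ell}\Big).$$

Let $\sigma=\ell/\log^7\ell$. A set of at most $\sigma w$ Boolean variables is a list assignment with average list size at most $\sigma$. The fraction of its lists that have size at least $K$ is at most $\sigma/K$, which is below $p/64$ for large $\ell$. The set therefore satisfies at most a $2^{-3r}<1/\ell^2$ fraction of the output formulas. ∎

## 5 From CMMSA to Learning with Small Advice

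**Lemma 5.1.** *Fix a sufficiently large $\ell$, and constants $\sigma\ge4$ and $\gamma\in(0,1/3)$. Then $\mathrm{Gap}^{0,\gamma}_\sigma\mathsf F[\ell]\text{-CMMSA}$ reduces to $\mathrm{Gap}^{0,3\gamma}_{\sigma/4}\mathrm{Learn}[2\ell]$ by a randomized many-one reduction with exponentially small error.*

*Proof.* Let $(\Phi,w)$ be the instance. By replacing a leaf $u$ with $u\vee u$ as often as needed, assume that every formula has exactly $\ell$ leaves. Duplicate some formulas once each so that $|\Phi|$ is a power of two. In the No case, a set of at most $\sigma w$ variables now satisfies at most a $2\gamma$ fraction of $\Phi$.

Let $M$ bound both the length of the instance and its number of variables. We may assume that $M$ is large and that $w\le M$. Put $\lambda=M^2$ and $s=2w\lambda$.

The reduction picks an independent uniform key $f_u\in\mathbb F_2^\lambda$ for each variable $u$. It outputs $s$ and a circuit for the following distribution $\mathcal E$.

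1. Choose $\varphi\in\Phi$ uniformly. Let $u_1,\dots,u_\ell$ be the variables at its leaves.
2. Choose a uniform bit $b$, and share it along $\varphi$ to obtain $y_1,\dots,y_\ell$.
3. Choose $z_1,\dots,z_\ell\in\mathbb F_2^\lambda$ uniformly, and set $c_j=y_j+\langle f_{u_j},z_j\rangle$.
4. Output $(x,b)$, where $x$ consists of $c$, the index of $\varphi$, $z$, and $\mathrm{poly}(M)$ uniform padding bits, in that order.

*Advice complexity.* The bits of $(x,b)$ that follow $c$ are jointly uniform, so we may read them from the start of the seed $r$. These bits, together with sharing coins read later in $r$, determine $c$. Let $\alpha(r)$ be the program that prints this $c$ and then copies bits of $r$ up to the required length. It generates $\mathcal E$ exactly, and its length is $\ell+O(\log\ell)\le2\ell$.

*Completeness.* Suppose that a set $W$ of at most $w$ variables satisfies all of $\Phi$. A program containing $\Phi$, $W$, and the keys of $W$ can unmask an authorized set of shares and recover $b$. Its length is at most $w\lambda+O(M)\le s$. It never reads the padding, so enough padding makes it linear-time.

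*Soundness.* Fix a Boolean function $h$ before the keys are drawn. For $\varphi\in\Phi$, let $h_\varphi(z,c)\in[-1,1]$ be the average of $(-1)^{h(x)}$ over the padding. Write its Fourier expansion as
$$h_\varphi(z,c)=\sum_{\xi\in(\mathbb F_2^\lambda)^\ell}\ \sum_{S\subseteq[\ell]}\widehat h_\varphi(\xi,S)\,(-1)^{\sum_j\langle\xi_j,z_j\rangle+\sum_{j\in S}c_j}.$$
Call a coefficient *heavy* if its absolute value is at least $\gamma2^{-\ell}$. Let $\Lambda\subseteq\mathbb F_2^\lambda$ consist of all blocks $\xi_j$ of all heavy coefficients, over all $\varphi$. By Parseval's identity,
$$|\Lambda|\le|\Phi|\cdot\ell\,4^\ell/\gamma^2=O(M).$$
The list $\Lambda$ does not depend on the keys. Define $W_h=\{u:f_u\in\Lambda\}$.

Now substitute $c_j=y_j+\langle f_{u_j},z_j\rangle$ and average over $z$, which is independent of $(b,y)$. For each $S$, a single frequency $\xi^S$ survives: its $j$th block is $f_{u_j}$ if $j\in S$, and $0$ otherwise. Thus
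$$\mathbb E\big[(-1)^{h(x)+b}\,\big|\,\varphi\big]=\sum_{S\subseteq[\ell]}\widehat h_\varphi(\xi^S,S)\cdot\mathbb E\big[(-1)^{b+\sum_{j\in S}y_j}\big].\tag{2}$$
By Fact 3.2, the terms with unauthorized $S$ vanish.

Suppose that $W_h$ does not satisfy $\varphi$. Then every authorized $S$ contains a leaf $j$ with $f_{u_j}\notin\Lambda$, so its coefficient in (2) is not heavy. Hence (2) is at most $\gamma$. It follows that, on a No instance with $|W_h|\le\sigma w$,
$$\mathbb E\big[(-1)^{h(x)+b}\big]\le2\gamma+\gamma,$$
and $h$ has accuracy at most $(1+3\gamma)/2$.

Each variable lies in $W_h$ independently with probability $|\Lambda|2^{-\lambda}$. Since $M|\Lambda|\le2^{\lambda/4}$,
$$\Pr_{\text{keys}}\big[\,|W_h|>\sigma w\,\big]\le\big(M|\Lambda|2^{-\lambda}\big)^{\lfloor\sigma w\rfloor+1}\le2^{-3\sigma w\lambda/4}.$$
There are fewer than $2^{\sigma w\lambda/2+1}$ programs of length at most $\sigma s/4$. Regard each as a Boolean function by assigning $0$ wherever it fails to output a bit, which cannot lower its accuracy. By a union bound, the output is a No instance except with probability at most $2^{1-\lambda/4}$. ∎

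*Proof of Theorem 1.3.* Apply Theorem 1.8 with leaf size $\ell'=\lfloor\ell/2\rfloor$, and then Lemma 5.1. For large $\ell$, we have $3/\ell'^2\le1/\ell$ and $\ell'/(4\log^7\ell')\ge\ell/\log^8\ell$. ∎

For the converse direction of Corollary 1.4, we use the standard Occam test [BEHW87].

**Lemma 5.2.** *Let $\varepsilon,\gamma\le10^{-4}$ and $\sigma\ge1$. Draw $200(s+1)$ examples, and accept if some linear-time program of length at most $s$ errs on at most a quarter of them. This test decides $\mathrm{Gap}^{\varepsilon,\gamma}_\sigma\mathrm{Learn}[\ell]$ with probability at least $0.99$.*

*Proof.* By Markov's inequality, a Yes instance is rejected with probability at most $4\varepsilon$. On a No instance, each of the fewer than $2^{s+1}$ programs has error at least $3/8$. By Hoeffding's inequality, each passes with probability at most $e^{-6(s+1)}$. A union bound finishes the proof. ∎

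*Proof of Corollary 1.4.* Suppose that a randomized polynomial-time map from $\Pi$ to $\Pi'$ preserves the answer with probability at least $0.99$, and that $\Pi'$ is easy on average. Then $\Pi$ is easy on average as well. Indeed, the map sends a samplable $\mathcal D$ to a samplable $\mathcal D'$. Run an amplified heuristic for $\mathcal D'$ with parameter $\delta/100$. By Markov's inequality, outside a set of $\mathcal D$-mass $\delta$, the map hits the heuristic's exceptional set with probability at most $0.01$.

Theorem 1.3 gives such a map from every NP language to GapLearn. In the other direction, drawing the sample of Lemma 5.2 gives such a map from GapLearn to an NP language. ∎

## 6 Reduction to Distributional Inversion and Consequences

### 6.1 Learning without One-Way Functions

**Lemma 6.1.** *There is a constant $C$, depending only on $U$, such that the following holds. If no infinitely-often one-way function exists, then $\mathrm{Gap}^{\varepsilon,\gamma}_{C\ell}\mathrm{Learn}[\ell]$ is easy on average for all $\ell\ge1$ and $\varepsilon,\gamma\le10^{-4}$.*

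*Proof.* Fix a samplable $\mathcal D$. Given $N$ and $\delta$, put $k=\lceil104/\delta\rceil$ and consider the following experiment.

> Draw $I=(1^n,1^s,\mathcal E)$ from $\mathcal D_N$. Let $m$ be the least power of two that is at least $100(s+1+\log k)$. Draw examples $(x_1,b_1),\dots,(x_m,b_m)$ from $\mathcal E$, and a uniform $i\in[m]$. Output $Y=(n,s,i,x_1,\dots,x_m,b_1,\dots,b_{i-1})$ and the bit $b_i$.

Let $P$ be the algorithm that Theorem 3.3 provides for this experiment, and define
$$\mathrm{acc}(I)=\Pr[P(Y)=b_i\mid I].$$
Let $s_0=\lceil\log(Nk)\rceil+c_{\mathcal D}$. Here $c_{\mathcal D}\ge2000$ is a sufficiently large constant that may depend on $\mathcal D$, $P$, and $\ell$.

**The algorithm.** If $s<s_0$, run the test of Lemma 5.2 by trying all $O(Nk)$ programs. Otherwise, use the example oracle to estimate $\mathrm{acc}(I)$ with error less than $0.05$ and confidence $0.99$. Accept if the estimate is at least $0.85$.

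The running time is $\mathrm{poly}(N,k)$. The next two claims bound the mass of exceptional instances by $104/k\le\delta$.

**Claim 6.2** (completeness)**.** *The Yes instances with $\mathrm{acc}(I)<0.9$ have mass at most $100/k$.*

**Claim 6.3** (soundness)**.** *The No instances with $s\ge s_0$ and $\mathrm{acc}(I)\ge0.8$ have mass less than $4/k$.*

*Proof of Claim 6.2.* Put $X=(n,s,x_1,\dots,x_m)$ and $\mathbf b=(b_1,\dots,b_m)$. Let $\mu(\cdot\mid X)$ be the conditional distribution of $\mathbf b$ in the whole experiment, with $I$ averaged out. Write $\mu_j=\mu(b_j\mid X,b_1,\dots,b_{j-1})$.

Given $Y$, the bit $b_i$ has distribution $\mu(\cdot\mid X,b_1,\dots,b_{i-1})$. Let $d(Y)$ be the statistical distance between this distribution and that of $P(Y)$. Then
$$\mathbb E[d(Y)]\le1/k\qquad\text{and}\qquad\mathrm{acc}(I)\ge\mathbb E[\mu_i-d(Y)\mid I].$$

Call $\mathbf b$ *explained* if some program of length at most $s$ maps $x_j$ to $b_j$ for at least $0.99m$ indices $j$. A Hamming ball of radius $0.01m$ has at most $2^{0.09m}$ points. So, for each $X$, at most $2^{s+1+0.09m}$ label vectors are explained. Let $B$ be the event that $\mathbf b$ is explained and $\mu(\mathbf b\mid X)<2^{-0.1m}$. Then
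$$\Pr[B]\le2^{s+1-0.01m}\le1/k.$$
If $\mathbf b$ is explained and $B$ does not occur, the AM–GM inequality gives
$$\frac1m\sum_{j=1}^m\mu_j\ \ge\ \Big(\prod_{j=1}^m\mu_j\Big)^{1/m}=\mu(\mathbf b\mid X)^{1/m}\ \ge\ 2^{-0.1}>0.93.$$

For a Yes instance, Markov's inequality shows that $\mathbf b$ is explained with probability at least $1-100\varepsilon\ge0.99$. Consequently,
$$\mathrm{acc}(I)\ge0.92-\big(\Pr[B\mid I]+\mathbb E[d(Y)\mid I]\big).$$
The quantity in parentheses has mean at most $2/k$ over $I\sim\mathcal D_N$. It exceeds $0.02$ with probability at most $100/k$. ◇

*Proof of Claim 6.3.* Let $\mathcal B$ be the set of instances in the claim. We construct a few computable seeds from which accurate hypotheses can be rebuilt with little advice.

*Seeds and hypotheses.* A *seed* $\omega$ is a string from which an instance reads coins for $P$ and strings $r_1,\dots,r_{2m}$, each of length $2^{2(n+1)}$. We use one seed length that suffices for the whole finite support of $\mathcal D_N$.

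An *advice tuple* is $a=(i,a_1,\dots,a_{2m})$ with $i\in[m]$ and $|a_j|\le\ell$. Suppose that all the computations $U(a_j;r_j,n+1)$ halt, and that at least $m$ of them output labeled examples. Take the first $m$ such examples, and define
$$h_{\omega,a}(x)=P(n,s,i,\ x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_m,\ b_1,\dots,b_{i-1}),\tag{3}$$
where $P$ uses the coins in $\omega$.

Say that $\omega$ *covers* $I$ if some $h_{\omega,a}$ is defined and has accuracy at least $0.6$ on $I$. Since $I$ contains a circuit for $\mathcal E$, this relation is recursively enumerable, uniformly in $N$ and $k$.

*A random seed covers each $I\in\mathcal B$ with probability at least $1/4$.* With true examples, uniform $i$, and random coins, the function (3) has expected accuracy $\mathrm{acc}(I)\ge0.8$. So some function has accuracy at least $0.8$. This forces $s<2^n$, since otherwise its truth table would give a program of length at most $C\ell s$. Also, $s\ge s_0$ gives $m\le400s$.

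Now choose $i$ uniformly and let $a_j=\alpha(r_j)$, where $\alpha$ is the advice function of $\mathcal E$. By Hoeffding's inequality, fewer than $m$ examples appear with probability at most $e^{-m/4}\le0.05$. Otherwise, the statistical distance between the first $m$ examples and true examples is at most
$$m\,2^{-2(n+1)}\le100/s\le0.05.$$
The expected accuracy of $h_{\omega,a}$, counted as zero when it is undefined, is thus at least $0.7$. Hence the accuracy is at least $0.6$ with probability at least $1/4$.

*Choosing seeds greedily.* For $j=1,2,\dots$, search by dovetailing for a seed $\omega_j$ such that $\omega_1,\dots,\omega_j$ together cover instances of $\mathcal D_N$-mass at least $j/k$. For some $J$ with $0\le J\le k$, the first $J$ searches succeed and the next runs forever. For $j\le J$, the seed $\omega_j$ is computable from $(N,k,j)$.

Suppose that one of these seeds $\omega_j$ covers an instance with $s\ge s_0$. The accurate function $h_{\omega_j,a}$ is computed by a program that reads $n$ from its input and contains the following.

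- Fixed code, including $P$ and the sampler for $\mathcal D$: at most $c_{\mathcal D}\le s$ bits.
- The integers $N,k,j,s,i$: $O(s)$ bits.
- The strings $a_1,\dots,a_{2m}$: at most $2m(\ell+1)\le1600\,\ell s$ bits.

The total length is at most $C\ell s$ for a constant $C$ depending only on $U$. Since $0.6>(1+\gamma)/2$, the instance is not a No instance. Thus $\omega_1,\dots,\omega_J$ cover no member of $\mathcal B$.

If $\mathcal B$ had mass at least $4/k$, then by averaging some seed would cover a part of $\mathcal B$ of mass at least $1/k$. Search $J+1$ would then succeed, a contradiction. ◇

This proves Lemma 6.1. ∎

### 6.2 Proof of Theorem 1.5

Increasing $\sigma$ only removes No instances. So, if no infinitely-often one-way function exists, Lemma 6.1 shows that the problem is easy on average for every $\sigma\ge C\ell$.

The converse is the classical argument of [Val84; GGM86]. Take $F$ from Theorem 3.4, and let $\mathcal D_N$ choose one of the following with probability $1/2$ each. In both cases, $x$ is uniform in $\{0,1\}^n$.

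- The distribution of $(x,F_\kappa(x_1\cdots x_N))$, for a uniformly chosen key $\kappa$.
- The distribution of $(x,b)$, where $b$ is an independent uniform bit.

Both have advice complexity $O(1)$, since the advice need only supply the label. For $s=2N+O(1)$ and a large enough $n=\mathrm{poly}(N)$, the first is a Yes instance. The second is a No instance for every $\sigma$.

A heuristic with $\delta=1/100$ would accept with probability at least $0.98\cdot3/4$ in the first case, and at most $1/4$ in the second. Examples labeled by a random function in place of $F_\kappa$ are distributed as in the second case, unless two of them share their first $N$ bits. That event has negligible probability. The heuristic would therefore distinguish $F_\kappa$ from a random function with advantage above $0.4$ for all large $N$, contradicting Theorem 3.4. ∎

## 7 Open Problems

- We have not optimized the logarithms in Theorem 1.8. Is CMMSA with perfect completeness NP-hard to approximate within $c\ell$ for some constant $c>0$?
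- The exponent in the running time of our reduction is quasipolynomial in $\ell$. Can Lemma 4.3 be derandomized so that $\ell$ may grow with the input length?
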